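# Gaming Makes Conjunctions Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who are judged by a classifier may alter their features in order to be accepted. A good deal is known about how many examples a learner needs to anticipate this behavior. We ask how much time it needs: does an efficiently learnable class remain efficiently learnable under gaming?

We use the game of Hardt, Megiddo, Papadimitriou and Wootters, on terms that favor the learner. She knows the cost of changing features and sees unmanipulated labeled examples. Some classifier in the class makes no errors after gaming, and she may publish any Boolean circuit.

The answer is no, already for monotone conjunctions. If individuals can change $r$ of $n$ Boolean features, we learn conjunctions in time $n^{O(r)}$. When $r$ is unrestricted, no polynomial-time algorithm achieves small constant error unless the polynomial hierarchy collapses. This holds even if the true label is a single known feature. Boxes are likewise not efficiently learnable under the Euclidean and other $\ell_p$ costs. These lower bounds place no restriction on the published circuit, and they rest on a worst-case assumption.

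## 1 Introduction

Suppose that a housing office awards subsidies by a checklist, and an applicant must meet every item on it. Learning a checklist from past cases is one of the first exercises in learning theory [Val84]: cross out each item that some deserving applicant fails. Once the list is public, however, an applicant who is short by a few items will fix them. The office now needs a rule that the deserving can afford to satisfy and the others cannot.

Hardt, Megiddo, Papadimitriou and Wootters [HMPW16] formalized this task as *strategic classification*. Their central observation is that a classifier matters only through the set of people who can afford to reach it. For separable costs these sets are so constrained that every classifier is equivalent to a threshold, and even intractable classes become easy.

Later work asked whether gaming can have the opposite effect, that is, whether learnability implies strategic learnability [CMMS24, FMN+26]. The answers concern numbers of examples and mistakes. We take up the computational form of the question:

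> *If a class is easy to learn, and the cost is a standard distance, is the class still easy to learn under gaming?*

For halfspaces and norm costs it is, since one can learn a halfspace and shift it. To our knowledge, the question was open for conjunctions and for boxes.

**Informal description of our model and results.** Following [HMPW16], we call the learner Jury and the person being classified Contestant. Jury sees labeled examples and publishes a circuit. Contestant then moves to an accepted point if one lies within his budget. Jury wants the outcome to agree with his true label. We show the following.

- For every fixed Hamming budget, Jury can learn conjunctions in polynomial time.
- For general budgets she cannot, unless the polynomial hierarchy collapses. The same holds for boxes under $\ell_p$ costs.
- Her probability of success cannot be amplified. For one class she can succeed with probability $\Omega(1/n)$, but not with probability $n^{-0.99}$.

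### 1.1 Our model

Fix a population $X$, a cost function on $X\times X$ and a budget $r$. We say that $x$ *reaches* the *report* $y$ if $\mathrm{cost}(x,y)\le r$. We identify a classifier $f$ with the set of reports it accepts.

**Definition 1.1 (Strategic error).** The set of individuals accepted after gaming is
$$\Gamma(f)=\bigcup_{y\in f}\{x: x\text{ reaches }y\}.\tag{1}$$
For a distribution $D$ on labeled individuals, the *error* of $f$ is the probability of drawing either a positive individual outside $\Gamma(f)$ or a negative individual inside $\Gamma(f)$.

Up to scaling and the treatment of ties, (1) is the description of best responses in [HMPW16]. Except in Section 4, we take $X=\{0,1\}^n$ with the Hamming cost. A *point classifier* accepts exactly one report.

### 1.2 Efficient strategic learning

**Definition 1.2 (Strategic learning).** A distribution is *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has error zero on it. A randomized algorithm *learns $\mathcal H$ with error $\varepsilon$ and confidence $\beta$* if the following holds for every realizable $D$. Given the budget and examples from $D$, with probability at least $\beta$ it outputs a Boolean circuit of error at most $\varepsilon$.

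There are $2^{O(n)}$ conjunctions, so $O(n/\varepsilon)$ examples suffice for constant confidence if time is unlimited. Predicting the labels is also easy, because $\Gamma(f)$ is a halfspace whenever $f$ is a conjunction. The remaining task is to find a rule that produces these labels after gaming.

**Remark 1.3.** Fitting a realizable sample is trivial. Jury can publish the circuit that accepts $y$ exactly when no negative example reaches $y$. A lower bound therefore cannot come from the hardness of finding a consistent classifier. A reduction also cannot readily test Jury's output, since deciding whether $x\in\Gamma(f)$ is itself NP-hard.

### 1.3 Our contributions

We begin with an algorithm.

**Theorem 1.4 (Informal).** Conjunctions can be learned under Hamming budget $r\ge1$ in time $n^{O(r)}\mathrm{poly}(1/\varepsilon)$.

Our main result shows that the dependence on the budget cannot be removed.

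**Theorem 1.5 (Informal).** Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time algorithm learns monotone conjunctions under the Hamming cost with small constant error and constant confidence.

This containment would collapse the polynomial hierarchy [Yap83]. Under an exponential version of the assumption, we show that the exponent in Theorem 1.4 must be $\Omega(\sqrt r)$.

**Theorem 1.6 (Informal).** Let $p$ be a positive integer or $\infty$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no class containing the point classifiers can be learned under the $\ell_p$ cost in time $\mathrm{poly}(n,1/\varepsilon)$. This covers boxes, balls and polytopes.

The proofs turn the observation of [HMPW16] against the learner. By (1), any circuit acts as a union of point classifiers, and it inherits the false positives of each. We arrange that a single deserving individual can reach every truth assignment, while undeserving individuals reach the assignments that violate clauses. Jury must therefore accept some nearly satisfying assignment. She could accept all of them without finding any, so we add individuals who penalize her for accepting too many.

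Now offer her a choice between two formulas, the first of which is satisfiable. If the second is unsatisfiable, she must keep a solution of the first. If both are satisfiable, she must sometimes discard the solutions of the first. Keeping one is thus evidence that the second formula is unsatisfiable. This evidence has a short certificate, namely the solution she kept.

### 1.4 Related work

The sample complexity of strategic classification is studied in [ZC21, SVXY21, CMMS24, TR25, FMN+26]. On the computational side, Hardt et al. [HMPW16] show that approximating the optimal accuracy on an explicitly listed metric space is NP-hard, at inverse-polynomial precision. Their instances admit no perfect classifier, and by Remark 1.3 their problem is easy when one exists. Sundaram et al. [SVXY21] prove NP-hardness of finding a *linear* classifier when individuals may differ in their preferences or costs. Our lower bounds hold for a common, standard cost, in the realizable case, and against all circuits.

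In ordinary PAC learning, NP-hardness is known for restricted outputs [PV88]. Lower bounds against arbitrary polynomial-size outputs use cryptographic or average-case assumptions [KV94], and there are barriers to basing them on NP-hardness [ABX08]. Cryptographic assumptions also underlie separations between standard and adversarially robust learning [BLPR19, DNV19]. Our results imply nothing about ordinary PAC learning, since the labels in our instances are trivial to predict.

The closest techniques come from witness isolation [VV86]. The idea of presenting a procedure with two formulas and seeing whose solutions survive is from Hemaspaandra et al. [HNOS96] and Dell et al. [DKMW13]. The latter show that isolation with probability noticeably above $2/3$ would put NP in P/poly. We need an argument that tolerates exponentially many survivors, approximate solutions and a small success probability. Our final minimax step is standard; see, for example, [Dru15]. Our algorithm uses the lifting of Sherali and Adams [SA90].

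## 2 Small budgets

Write a conjunction as a set $S$ of literals, and let $F(x)$ be the set of $n$ literals that are false at $x$. If $S$ is satisfiable, then $x$ can reach it exactly when $|S\cap F(x)|\le r$.

**Theorem 2.1.** Let $d\le(2n+1)^{r+1}$ be the number of sets of at most $r+1$ literals. With $m=O((nd+\log(1/\delta))/\varepsilon)$ examples, Algorithm 1 learns conjunctions with error $\varepsilon$ and confidence $1-\delta$. It runs in time $\mathrm{poly}(m)$.

As in [HMPW16], Jury need not recover the target. Any classifier with nearly the same set $\Gamma$ will do. By (1) she may publish a union of conjunctions, provided each positive individual reaches one of them and no negative individual reaches any. She finds them with a linear program whose variable $w(R)$ stands for the event $R\subseteq S$.

> **Algorithm 1: learning conjunctions under budget $r$.**
>
> 1. If no example is positive, return the classifier that rejects everything.
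> 2. Find a vertex $w$ of the following polytope, which has a variable $w(R)$ for each set $R$ of at most $r+1$ literals.
>    - $w(\emptyset)=1$, and $0\le w(R\cup\{\ell\})\le w(R)$ for all $|R|\le r$ and all literals $\ell$.
>    - $w(R)=0$ if $R$ contains a literal and its negation.
>    - For each positive example $x$: $w(R)=0$ for all $R\subseteq F(x)$ of size $r+1$.
>    - For each negative example $x$: $\sum_{\ell\in F(x)}w(R\cup\{\ell\})\ge(r+1)\,w(R)$ for all $|R|\le r$.
> 3. For each $R$ with $|R|\le r$ and $w(R)>0$, let $S_R=\{\ell:w(R\cup\{\ell\})>0\}$.
> 4. Return the union $f$ of the conjunctions $S_R$.

**Remark 2.2.** The output is a DNF formula, so Contestant can find his best response efficiently.

*Proof of Theorem 2.1.* If some example is positive, then the target $S$ is satisfiable and $w(R)=\mathbf 1\{R\subseteq S\}$ is feasible. The polytope is bounded, so it has a vertex, and one can be found in polynomial time.

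**Claim 2.3.** Let $x$ be any labeled individual. If $w$ satisfies the constraints that $x$ would contribute as an example, then $f$ classifies $x$ correctly after gaming.

*Proof.* Suppose that $x$ is negative, and take any $R$ used in step 3. Each term of the sum is at most $w(R)$, so at least $r+1$ terms are positive. Hence $x$ violates literals of $S_R$ on $r+1$ different variables and cannot reach $S_R$.

Suppose that $x$ is positive. Choose a maximal $R\subseteq F(x)$ with $w(R)>0$. The constraints of $x$ give $|R|\le r$, and maximality gives $S_R\cap F(x)=R$. Flip the variables of $R$. The only literals that become false are negations of literals in $R$, and these are not in $S_R$. The new point therefore satisfies $S_R$. ∎

Every possible vertex is determined by $d$ tight constraints from a fixed list of $2^{O(n)}$ constraints. So there are at most $2^{O(nd)}$ possible vertices. A vector that violates the constraints of a random example with probability more than $\varepsilon$ survives $m$ examples with probability at most $e^{-\varepsilon m}$. The same bound applies to step 1 returning a classifier of error more than $\varepsilon$. A union bound and Claim 2.3 finish the proof. ∎

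## 3 General budgets

Can the exponent in Theorem 2.1 be made independent of $r$? Our main theorem says that it cannot.

**Theorem 3.1.** There is an absolute constant $\alpha>0$ with the following property. Fix $\beta_0,\eta\in(0,1]$ and let $\beta=\beta_0n^{\eta-1}$. Let $\mathcal H$ be the class of monotone conjunctions or the class of point classifiers. Suppose that an algorithm running in time $\mathrm{poly}(n)$ learns $\mathcal H$ under every Hamming budget, with error $\alpha\beta$ and confidence $\beta$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

This holds even if the algorithm is required to work only when the label equals the first feature.

Taking $\eta=1$ gives Theorem 1.5. The next result treats fixed budgets, under a nonuniform, nondeterministic form of the exponential time hypothesis (cf. [CGI+16]). Its proof is similar and appears in Appendix A.

**Theorem 3.2.** Assume that, for some $\kappa\in(0,1]$, the unsatisfiable 3-CNF formulas on $v$ variables are not recognized by nondeterministic circuits of size $O(2^{\kappa v})$. Fix integers $r,t\ge1$. If monotone conjunctions can be learned under budget $r$, with any error $\varepsilon$ and confidence $1/2$, in time $O((n/\varepsilon)^t)$, then $r=O(t^2/\kappa)$.

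We first prove a lemma that does not depend on the cost function.

### 3.1 From learners to certificates of unsatisfiability

Let Yes and No be disjoint finite sets of formulas. Fix integers $s,k\ge1$ and $q\ge2$, with $s$ divisible by $3$.

A *table* $\Phi$ has $s$ *blocks*. Each block has $k$ *cells*, each cell has $q$ *slots*, and each slot holds a formula from Yes or No. The table is *feasible* if every cell holds a Yes formula. A block is *locked* if each of its cells holds exactly one Yes formula. The positions of these formulas form its *key*, a vector in $[q]^k$.

An *encoding* assigns to every table a distribution $D_\Phi$ of the following form.

- With probability $1/5$, draw a fixed individual $x^+$, labeled positive.
- With probability $1/5$, draw a *tester* $x_{i,z}$, labeled negative, where $(i,z)$ is uniform in $[s]\times[q]^k$.
- With probability $3/5$, draw a *checker*, labeled negative, uniformly from a list. The list is computed from $\Phi$ and may have repetitions. Its length does not depend on $\Phi$.

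Given $\varepsilon$, call a report *admissible* if $x^+$ reaches it and the checkers that reach it have total mass at most $\varepsilon$ under $D_\Phi$.

**Lemma 3.3.** Let $\mathcal A$ learn $\mathcal H$ from $m\ge1$ examples with error $\varepsilon/2$ and confidence $\beta$, where $\varepsilon\le1/30$ and $s\ge48/\beta$. Suppose that the following hold for every feasible table.

1. For some $f^*\in\mathcal H$, the set $\Gamma(f^*)$ contains $x^+$, no checker, and at most a fraction $\varepsilon\beta/(2m)$ of the testers.
2. For every admissible report $y$, all but at most $\beta s/24$ of the locked blocks $i$ have the property that $x_{i,b}$ reaches $y$, where $b$ is the key of $i$.

Then some nondeterministic circuit of size $\mathrm{poly}(T)$ accepts all of No and rejects all of Yes. Here $T$ bounds the running time of $\mathcal A$, the bit lengths of tables and reports, the number of checkers, and the time to compute an individual or decide whether he reaches a report.

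*Proof.* We may assume that Yes and No are nonempty. Run $\mathcal A$ on examples from $D_\Phi$, stopping it after $T$ steps and treating a missing output as the empty classifier. Say that it *succeeds* if its output $f$ has error at most $\varepsilon$ on $D_\Phi$.

**Claim 3.4.** For every feasible table, $\mathcal A$ succeeds with probability at least $\beta/2$.

*Proof.* Condition $D_\Phi$ on avoiding the testers in $\Gamma(f^*)$. The result is realizable and lies within total variation distance $\varepsilon\beta/(2m)$ of $D_\Phi$. Passing back to $D_\Phi$ changes the law of the sample by at most $\beta/2$, and the error of any classifier by at most $\varepsilon/2$. ∎

This is our only use of the guarantee on $\mathcal A$.

Fix any distributions $\mu$ on Yes and $\nu$ on No. For $0\le j\le s$, define *experiment $j$* as follows.

- Choose a uniform set $O$ of $j$ *open* blocks, and a uniform $b_i\in[q]^k$ for every block $i$.
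- In cell $c$ of block $i$, fill slot $b_{i,c}$ from $\mu$. Fill the other slots from $\mu$ if $i\in O$, and from $\nu$ otherwise. All draws are independent.
- Run $\mathcal A$ on examples from the resulting $D_\Phi$ to obtain $f$.

The table is always feasible, and each block $i\notin O$ is locked with key $b_i$.

Let $\pi_j$ be the probability that $f$ accepts some admissible report. Let $E_i$ be the event that $f$ accepts an admissible report that $x_{i,b_i}$ reaches. In experiment $j$, write $\lambda_j$ for the probability of $E_i$ when $i$ is a uniform locked block, and $\omega_j$ for this probability when $i$ is a uniform open block.

**Claim 3.5.** If $j\le2s/3$, then $\lambda_j\ge\pi_j-\beta/8$.

*Proof.* Suppose that $f$ accepts an admissible report. There are at least $s/3$ locked blocks, and by condition 2 the event $E_i$ fails for at most $\beta s/24$ of them. ∎

**Claim 3.6.** If $j\ge s/3$, then $\omega_j\le\pi_j-\beta/4$.

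*Proof.* Condition on $O$, $\Phi$ and $f$, and suppose that $\mathcal A$ has succeeded. Since $\varepsilon<1/5$, the individual $x^+$ reaches some $y\in f$. By (1), every checker who reaches $y$ is misclassified. Hence $y$ is admissible.

At most a fraction $5\varepsilon$ of all testers lie in $\Gamma(f)$. Among the testers of open blocks, the fraction is therefore at most $15\varepsilon\le1/2$. In an open block all slots were filled from $\mu$, so $b_i$ is still uniform after our conditioning. Thus $E_i$ has conditional probability at most $1/2$ for a uniform open block $i$.

Both success and $E_i$ imply that $f$ accepts an admissible report. It follows that $\omega_j\le\pi_j-\frac12\Pr[\text{success}]$, and we apply Claim 3.4. ∎

Summing the two claims, the terms $\pi_j$ telescope:
$$\sum_{j=s/3}^{2s/3-1}(\lambda_j-\omega_{j+1})\ \ge\ \pi_{s/3}-\pi_{2s/3}+\frac s3\cdot\frac\beta8\ \ge\ 1.$$
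So $\lambda_j-\omega_{j+1}\ge1/s$ for some $j$.

In the experiments defining $\lambda_j$ and $\omega_{j+1}$, the block $i$ is uniform, and a uniform set of $j$ other blocks is open. The only difference lies in the $k(q-1)$ slots of block $i$ that $b_i$ does not select. They are filled from $\nu$ in the first experiment and from $\mu$ in the second. Switch these slots from $\nu$ to $\mu$ one at a time. Some switch lowers the probability of $E_i$ by at least $\Delta=1/(skq)$.

By averaging, we can preserve this gap while fixing every random choice except the formula $\varphi$ in that slot. We fix $i$, the other open blocks, the vectors $b_1,\dots,b_s$, the other formulas, the types and indices of the $m$ examples, and the coins of $\mathcal A$.

The event $E_i$ is now computed by a nondeterministic circuit $C(\varphi)$. The circuit builds the table and the sample, and runs $\mathcal A$ to obtain $f$. It then guesses $y$ and checks that $y\in f$, that $y$ is admissible, and that $x_{i,b_i}$ reaches $y$. Its size is bounded by a polynomial in $T$ that does not depend on $\mu$ or $\nu$, and
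$$\Pr_{\varphi\sim\nu}[C(\varphi)=1]-\Pr_{\varphi\sim\mu}[C(\varphi)=1]\ge\Delta.$$

Consider the finite zero-sum game in which one player picks a nondeterministic circuit $C$ of this size, and the other picks $\varphi\in\mathrm{Yes}$ and $\psi\in\mathrm{No}$. The payoff is $C(\psi)-C(\varphi)$. A mixed strategy of the second player matters only through its two marginals, so the value of the game is at least $\Delta$.

By the minimax theorem, there are a distribution on circuits and a number $\theta$ with the following property. Every No formula is accepted with probability at least $\theta+\Delta/2$, and every Yes formula with probability at most $\theta-\Delta/2$.

Draw $O(T/\Delta^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound over the $2^{O(T)}$ formulas, for some draw the condition "at least a fraction $\theta$ of the circuits accept" holds on all of No and fails on all of Yes. This condition is verified nondeterministically by guessing accepting computations. ∎

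### 3.2 An encoding for the Hamming cost

*Proof of Theorem 3.1.* We use the following form of the PCP theorem [Fei98]. Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

Let Yes and No be the formulas of these two kinds on $v$ variables. It suffices to apply Lemma 3.3 with $T=\mathrm{poly}(v)$ for all large $v$.

**Parameters.** Set
$$\alpha=\gamma/40000,\qquad q=2,\qquad k=4v,\qquad N=2skv,\qquad n=2N+kv,\qquad \varepsilon=2\alpha\beta.$$
Since $n\le5skv$, we have $s\beta\ge\beta_0s^\eta/(5kv)$. We can therefore choose $s=\mathrm{poly}(v)$, divisible by $3$, so that $s\ge1/\varepsilon$. This also gives $s\ge48/\beta$.

**Features.** Each cell has $v$ Boolean *value variables*, which its two formulas share. It also has $v$ *selectors*, which are variables that each name one of its two slots. This makes $N$ variables in all.

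There is one feature for each pair consisting of a variable and a possible value. We call these features *literals*. The other $kv$ features form an ordered set $P$ of *pads*, and we place them first. We identify a point with its set of features equal to $1$, and an assignment with its set of $N$ true literals.

The budget is $N$, and $x^+=P$. For a set $Z$ of literals and $1\le\tau\le|P|$, let
$$x(Z,\tau)=Z\cup\bigl(P\text{ without its first }\tau\text{ elements}\bigr).$$
Every negative individual will have this form, so the label equals the first feature.

We record two facts. First, let $y$ be a report whose set of literals is $Y$. Changing $x^+$ into $x(Z,\tau)$ one feature at a time gives
$$\mathrm{cost}(x(Z,\tau),y)\le\mathrm{cost}(x^+,y)+\tau-|Z|+2|Z\setminus Y|.\tag{2}$$
Second, for an assignment $a$, let $f_a$ be the monotone conjunction of the features in $a\cup P$. Reaching $f_a$ costs $N$ from $x^+$, and it costs $N-|a\cap Z|+\tau$ from $x(Z,\tau)$. Hence
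$$x^+\in\Gamma(f_a),\qquad\text{and}\qquad x(Z,\tau)\in\Gamma(f_a)\iff|a\cap Z|\ge\tau.\tag{3}$$

**Checkers and testers.** There are three kinds of checkers. We repeat them in the list so that each kind has mass $1/5$.

- The *budget checker* is $x(\emptyset,1)$.
- A *variable checker* is $x(Z,2)$, where $Z$ consists of both literals of a uniform variable.
- A *clause checker* is $x(Z,4)$, drawn as follows. Choose uniformly a cell, a selector $u$ of that cell, a slot $\sigma$, and a clause of the formula in that slot. Then $Z$ consists of the literal $[u=\sigma]$ and the three literals that falsify the clause.

The tester $x_{i,z}$ is $x(Z,3kv/4)$. Here $Z$ consists of the $kv$ literals $[u=z_c]$, where $c$ ranges over the cells of block $i$ and $u$ over the selectors of $c$.

**Condition 1.** In each cell of a feasible table, choose a satisfiable formula. Point all selectors of the cell at it, and satisfy it with the value variables. Call the resulting assignment $a$.

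By (3), $\Gamma(f_a)$ contains $x^+$ and no checker. It contains $x_{i,z}$ only if $z$ agrees with the chosen slots in at least $3k/4$ cells. By Hoeffding's inequality, this happens for at most a fraction $e^{-k/8}$ of the testers. For large $v$, that is below $\varepsilon\beta/(2m)$.

The point classifier $\{a\cup P\}$ works as well, since it is contained in $f_a$ and $x^+$ reaches it.

**Condition 2.** Call a selector $u$ *sound* for a report $y$ if $y$ contains a literal $[u=\sigma]$ such that slot $\sigma$ of the cell of $u$ holds a Yes formula.

**Claim 3.7.** For every table and every admissible report $y$, at most a fraction $100\varepsilon/\gamma$ of the selectors are not sound.

*Proof.* Let $Y$ be the set of literals of $y$. Call a variable *empty* if $Y$ contains neither of its literals, and *double* if $Y$ contains both.

The budget checker does not reach $y$, so (2) gives $\mathrm{cost}(x^+,y)=N$. Hence $|Y|\ge N-kv$. By (2), the checker of every double variable reaches $y$, so at most $5\varepsilon N$ variables are double. Since $kv=N/(2s)\le\varepsilon N$, at most $6\varepsilon N$ variables are empty.

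Choose an assignment $a$ that uses a literal of $Y$ for every nonempty variable. Let $x(Z,4)$ be a random clause checker. It involves a given selector with probability $2/N$, and a given value variable with probability $6/N$. So it involves an empty variable with probability at most $36\varepsilon$. If $Z\subseteq Y$, then it reaches $y$ by (2), and this has probability at most $5\varepsilon$. Therefore
$$\Pr[Z\subseteq a]\le41\varepsilon.$$

Suppose that $a$ points the selector $u$ at a No formula. Conditioned on choosing $u$, we have $Z\subseteq a$ with probability at least $\gamma/2$. Such selectors thus make up at most a fraction $82\varepsilon/\gamma$ of all selectors. Empty selectors make up at most a fraction $12\varepsilon$. Every other selector is sound. ∎

Let block $i$ be locked with key $b$, and let $Z$ be the set of literals of $x_{i,b}$. Each sound selector of this block contributes a literal to $Z\cap Y$. By (2), $x_{i,b}$ reaches $y$ whenever $|Z\setminus Y|\le kv/8$.

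By Claim 3.7 and Markov's inequality, this fails for at most $800\varepsilon s/\gamma=\beta s/25$ locked blocks. Condition 2 follows, and Lemma 3.3 completes the proof. ∎

## 4 Norm costs

We now turn to real features. Since classifiers are circuits, we let $X$ consist of the vectors in $\mathbb R^n$ whose coordinates have $n$ bits on each side of the binary point. The cost is $\|x-y\|_p$.

**Theorem 4.1.** Fix $\eta\in(0,1)$, and let $p$ be a positive integer or $\infty$. Suppose that a polynomial-time algorithm learns the point classifiers under the $\ell_p$ cost and budget $n^{1/p}$, with error $n^{-3}$ and confidence $\beta=n^{\eta-1}$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

A learner for a class also learns each of its subclasses, so Theorem 1.6 follows. The new issue is that Jury may accept fractional reports. We add checkers that force every admissible report close to a vertex of the cube.

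*Proof.* Keep Yes, No, $q$, $k$ and the $N=2skv$ variables of Section 3.2. Let $n=N+1$ and $\varepsilon=n^{-2}$. As before, choose $s=\mathrm{poly}(v)$, divisible by $3$, with $s\ge48/\beta$.

Number the coordinates $0,\dots,N$, and write assignments as vectors $a\in\{\pm1\}^N$. Let $x^+=0$. He reaches every report $(1,a)$.

**Claim 4.2.** We can efficiently compute at most $2n+1$ individuals, called *guards*, and an individual $x_Z$ for each set $Z$ of literals on distinct variables, with the following properties.

- (a) No guard reaches any report $(1,a)$, and $x_Z$ reaches $(1,a)$ only if $Z\subseteq a$.
- (b) Suppose that $x^+$ reaches $y$ and no guard does. Let $a$ be the sign vector of $(y_1,\dots,y_N)$, with the sign of $0$ taken to be $+1$. Then $x_Z$ reaches $y$ whenever $Z\subseteq a$.

*Proof.* Write $Z$ as a vector $z\in\{0,\pm1\}^n$ with $z_0=0$.

For $p=\infty$, use no guards and let $x_Z=z$. This individual reaches $y\in[-1,1]^n$ exactly when $z_iy_i\ge0$ for all $i$. Both properties follow.

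For finite $p$, let $\zeta$ be the largest power of two that is at most $1/(4pn)$, and let $\xi=\zeta^2$. The guards are $-\xi e_0$ and $\pm(2+\xi)e_i$ for $0\le i\le N$. Let $x_Z=(2-2\zeta)z$. For large $v$, all these points belong to $X$.

For (a), the $p$th power of the distance from a guard to $(1,a)$ is at least $n-1+(1+\xi)^p>n$. If $Z\not\subseteq a$, then the same quantity for $x_Z$ is at least
$$(3-2\zeta)^p+(n-1)(1-2\zeta)^p\ \ge\ 2+(n-1)\Bigl(1-\frac1{2n}\Bigr)\ >\ n.$$

For (b), $y$ is closer to $0$ than to $\pm(2+\xi)e_i$, so $|y_i|<1+\xi/2$ for all $i$. Every coordinate of $y+\xi e_0$ is thus at most $1+2\xi$ in absolute value, while $\|y+\xi e_0\|_p^p>n$. For $i\ge1$, this gives
$$|y_i|^p>n-(n-1)(1+2\xi)^p\ge1-4pn\xi\ge1-\zeta.$$
Hence $|y_i|\ge1-\zeta$. If $z_i$ is the sign of $y_i$, it follows that $|y_i-(2-2\zeta)z_i|\le|y_i|$. So $Z\subseteq a$ implies $\|y-x_Z\|_p\le\|y\|_p$. ∎

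Take the sets $Z$ that defined the clause checkers and the testers in Section 3.2, and use $x_Z$ for each of them. The list of checkers consists of the guards and the $5vN/3$ clause checkers.

For condition 1, use the point classifier $\{(1,a)\}$, with $a$ chosen as in Section 3.2. By (a), it admits no checker and at most a fraction $2^{-k}$ of the testers.

For condition 2, note that $n\ge8v^2$. For large $v$, each checker therefore has mass greater than $\varepsilon$, and no checker reaches an admissible report $y$. By (b), the sign vector of $y$ points every selector at a formula that it satisfies. In a locked block, the selectors must then agree with the key. By (b) again, the tester for that key reaches $y$.

Lemma 3.3 now applies with $T=\mathrm{poly}(v)$. ∎

## 5 Confidence and best responses

In ordinary PAC learning, inverse-polynomial confidence can be amplified by running the learner repeatedly and testing its outputs [HKLW91]. Theorem 3.1 and the next proposition show that this fails under gaming, unless the polynomial hierarchy collapses. They also show that the range of $\beta$ in Theorem 3.1 is essentially optimal.

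**Proposition 5.1.** Under every Hamming budget, point classifiers can be learned in time $\mathrm{poly}(n,1/\varepsilon)$ with error $\varepsilon$ and confidence $\Omega(1/n)$.

*Proof.* Draw $\lceil(n+1)/\varepsilon\rceil$ examples. Let $V$ be the set of reports $y$ such that $\{y\}$ classifies all of them correctly after gaming. The set $V$ is nonempty and has a small circuit. By a union bound, with probability at least $1/2$ every member of $V$ has error at most $\varepsilon$.

Valiant and Vazirani [VV86] give an efficiently samplable random affine subspace $W\subseteq\mathbb F_2^n$ that meets any fixed nonempty set in exactly one point with probability $\Omega(1/n)$. Jury publishes a circuit for $V\cap W$. ∎

Here Jury never finds the report she accepts. She leaves that search to Contestant. If her classifier must admit efficient best responses, then low confidence does not help, and a weaker assumption suffices.

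**Proposition 5.2.** Suppose that a polynomial-time algorithm learns monotone conjunctions, or point classifiers, under every Hamming budget with error $\alpha$ and confidence $1/\mathrm{poly}(n)$. If best responses to its outputs can be found in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* Use the encoding of Section 3.2 with $\varepsilon=2\alpha$ and a constant $s\ge1/\varepsilon$. Given a formula $\varphi$, put it in every slot and run the learner. Accept if the best response of $x^+$ is admissible.

If $\varphi\in\mathrm{Yes}$, the proof of Claim 3.4 shows that the learner succeeds with inverse-polynomial probability. In that case the response is admissible, as in Claim 3.6.

If $\varphi\in\mathrm{No}$, then no selector is sound for any report. Since $100\varepsilon/\gamma<1$, Claim 3.7 shows that no report is admissible. ∎

Two quantitative gaps remain. For a fixed Hamming budget, we place the best exponent only between $\Omega(\sqrt r)$ and $O(r)$. For $\ell_p$ costs, our lower bound needs inverse-polynomial error, and we do not know whether it holds at constant error in the Euclidean case.

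## References

[ABX08] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS 2008.

[BLPR19] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML 2019.

[CGI+16] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. ITCS 2016.

[CMMS24] L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. COLT 2024.

[DKMW13] H. Dell, V. Kabanets, D. van Melkebeek, O. Watanabe. Is Valiant–Vazirani's isolation probability improvable? *Computational Complexity* 22, 2013.

[DNV19] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT 2019.

[Dru15] A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.* 44, 2015.

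[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[FMN+26] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

[HKLW91] D. Haussler, M. Kearns, N. Littlestone, M. Warmuth. Equivalence of models for polynomial learnability. *Information and Computation* 95, 1991.

[HMPW16] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016. arXiv:1506.06980.

[HNOS96] L. Hemaspaandra, A. Naik, M. Ogihara, A. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM J. Comput.* 25, 1996.

[KV94] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41, 1994.

[PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.

[SA90] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

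[SVXY21] R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. ICML 2021.

[TR25] B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. NeurIPS 2025.

[Val84] L. Valiant. A theory of the learnable. *Comm. ACM* 27, 1984.

[VV86] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

[Yap83] C. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26, 1983.

[ZC21] H. Zhang, V. Conitzer. Incentive-aware PAC learning. AAAI 2021.

## A Proof of Theorem 3.2

We use variables with many values, so that one unit of budget sets many bits. Let Yes and No be the satisfiable and unsatisfiable 3-CNF formulas on $v$ variables, without repeated clauses. Set
$$\beta=\tfrac12,\qquad s=96,\qquad k=6t+6,\qquad g=\lfloor r/(sk)\rfloor-1.$$
If $g<3$, then $r=O(t)$ and we are done. Otherwise let $q=2^{\lceil v/g\rceil}$ and $\varepsilon=q^{-5}$, and let $v$ be large.

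Split the $v$ Boolean variables into $g$ groups of size at most $\lceil v/g\rceil$. Give each cell one selector and $g$ group variables, all with values in $[q]$. The values of a group variable represent the assignments to its group, with repetitions if necessary. Add unused variables, also with $q$ values, to bring the total to $N=r$.

As in Section 3.2, there is one literal for each variable and value. There are $k$ pads, so $n=rq+k$. Define $x^+$, $x(Z,\tau)$ and $f_a$ as before. Facts (2) and (3) still hold. The checkers are the following.

- For each pad, the point $P$ with that pad removed.
- For each pair $Z$ of literals of the same variable, the point $x(Z,2)$.
- One checker for each choice of a cell, a slot $\sigma$, three distinct groups and a value for each group. If these values falsify a clause of the formula in slot $\sigma$, the checker is $x(Z,4)$, where $Z$ consists of the three corresponding literals and the selector literal for $\sigma$. Otherwise it is $x(\emptyset,1)$.

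The tester $x_{i,z}$ is $x(Z,k)$, where $Z$ sets the selectors of block $i$ to $z$.

Run with error $\varepsilon/2$, the learner uses $m=O(q^{6t})$ examples. For a feasible table, choose $a$ as in Section 3.2. Then $\Gamma(f_a)$ contains $x^+$, no checker, and a fraction $q^{-k}\le\varepsilon\beta/(2m)$ of the testers. This is condition 1 of Lemma 3.3.

There are $O(q^4)$ checkers, so none of them reaches an admissible report $y$. Checkers of the first kind force $P\subseteq y$ and $\mathrm{cost}(x^+,y)=N$. Hence $y$ has exactly $N$ literals. By (2), checkers of the second kind force these literals to form an assignment. Checkers of the third kind force this assignment to satisfy the selected formula in every cell. In a locked block the selectors therefore agree with the key, and by (2) the tester for that key reaches $y$. This is condition 2.

Lemma 3.3 gives nondeterministic circuits for unsatisfiability of size at most $q^{Ct}=O(2^{Ctv/g})$, where $C$ is an absolute constant. Our assumption implies that $g\le Ct/\kappa$. Hence $r\le sk(g+2)=O(t^2/\kappa)$. ∎
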